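# A Short Proof of Debiasedness and Double Robustness on Markov Equivalence Classes through Empirical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every causal effect that is identifiable from a partial ancestral graph over discrete variables can be estimated by the DML-IDP estimator of Jung, Tian and Bareinboim. Their main theorem says that this estimator is root-$N$ asymptotically normal under slow nuisance convergence, and that it is doubly robust. We derive both properties from one deterministic inequality: under any distribution near the true one, the mean of the fitted score equals the identifying formula at that distribution, up to a product of errors. Applied to empirical distributions, the inequality reduces the theorem to the law of large numbers and the central limit theorem for one bounded variable. No influence function calculation, orthogonality check, or sample-splitting argument is needed. We also show that consistency of a weight must be understood through its factors, as in the original examples. Consistency of the product alone does not suffice.

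## 1. Introduction

Observational data generally determine a causal graph only up to Markov equivalence, and the equivalence class is represented by a *partial ancestral graph* (PAG) (Zhang, 2008). The IDP algorithm finds a formula for each effect identifiable from a PAG (Jaber et al., 2019). Estimating such formulas robustly is a separate problem. It has been studied for the g-formula (Robins, 1986; Bang & Robins, 2005; Molina et al., 2017; Luedtke et al., 2017) and for general effects in a known graph (Jung et al., 2021a; 2023). Jung, Tian and Bareinboim (2021b), henceforth JTB, treated PAGs. Their Theorem 2 establishes *debiasedness* and *double robustness* of a double machine learning (DML) estimator named DML-IDP.

The original proof has several stages. It computes pathwise derivatives, writes the resulting influence function as a linear combination of simpler ones, verifies Neyman orthogonality, and invokes the general theorem of Chernozhukov et al. (2018). Double robustness receives a separate argument.

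The shortest alternative we know of can be assembled from the wider literature, and has four ingredients:

- a telescoping identity for the bias of each g-formula score (Rotnitzky et al., 2017; Chernozhukov et al., 2022, Lemma 1);
- a bound on the empirical process term, obtained by conditioning on the training sample (Kennedy, 2022, Sec. 4.2);
- a chain rule identifying the combined score (Kennedy, 2022, Sec. 3.4; Luedtke, 2024);
- a joint limit theorem for the components, followed by the delta method.

We use only the telescoping identity and one Taylor estimate. The saving comes from applying the identity under the *empirical* distribution. It then shows that the fitted score and the true score have almost the same sample mean, because both means are close to the identifying formula evaluated at the empirical distribution. Bias and fluctuation never have to be separated.

The closest antecedents of this step are exact numerical equivalences. Zeng et al. (2024, Prop. 1) observe that population identities can be applied to the empirical distribution of discrete data, so that doubly robust and plug-in estimators coincide when the nuisances are in-sample frequencies. Rutgers & Singh (2026) prove equivalences for recursive least-squares fits. We need an approximate version, valid for arbitrary fitted nuisances and for every formula that IDP produces. Our contributions are the following.

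1. We prove both parts of JTB's Theorem 2, for their estimator and under their assumptions, from two short lemmas. No result of JTB is used. The influence function property and Neyman orthogonality become corollaries.

2. We settle an ambiguity in the double robustness hypothesis. JTB's examples and proof treat a cumulative weight through the conditional probabilities that compose it. We prove the theorem under this reading, and under a weaker condition. If only the product is required to converge, the statement is false, and we give a counterexample.

Appendix A matches our notation to JTB's. Appendix B contains all proofs.

## 2. Preliminaries

Bold capitals denote sets of variables, bold lower-case letters their values, and $I_{\mathbf w}(\mathbf W)$ the indicator of $\mathbf W=\mathbf w$. The data $\mathbf V_{(1)},\dots,\mathbf V_{(N)}$ are independent draws from $P$, which is generated by a causal model whose PAG is $G$. The target $\psi=P_{\mathbf x}(\mathbf y)$ is identifiable in $G$. For a distribution $R$ and a possibly data-dependent function $h$, we write $\mathbb E_R[h]=\sum_{\mathbf v}h(\mathbf v)R(\mathbf v)$.

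We adopt the two standing assumptions of JTB.

**Assumption 1 (Discreteness).** *Every variable in $\mathbf V$ is discrete.*

**Assumption 2 (Positivity).** *For a fixed $\epsilon>0$, all probabilities $P(\mathbf a\mid\mathbf b)$ over disjoint $\mathbf A,\mathbf B\subseteq\mathbf V$ exceed $\epsilon$.*

In particular $P(\mathbf v)>\epsilon$, so $\mathbf V$ has finitely many values and $\|h\|_\infty\le\epsilon^{-1/2}\|h\|_{L_2(P)}$. Rates of convergence are therefore the same in the two norms. An estimate is *consistent* if its error is $o_P(1)$. For $\rho\ge0$, let
$$\mathcal B_\rho=\{\text{distributions }R:\ \|R-P\|_1\le\rho\}.$$
The set $\mathcal B_{\epsilon/2}$ is compact and convex, and its members are strictly positive. Any smooth function of a positive distribution is Lipschitz on it.

**Causal Effect Identification.** We use graphical theory only to know that the formula being estimated equals $\psi$.

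**Proposition 1** (Jaber et al., 2019)**.** *If $\psi$ is identifiable in $G$, then IDP returns a correct expression $\psi=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D]$, where $Q[\mathbf T]=P_{\mathbf v\setminus\mathbf t}(\mathbf t)$. It obtains $Q[\mathbf D]$ from $Q[\mathbf V]=P(\mathbf v)$ and $Q[\emptyset]=1$ by finitely many steps of the forms*
$$Q[\mathbf T\setminus\mathbf B]=\Big(\prod_{i\notin J}Q_i\Big)\sum_{\mathbf b}\prod_{i\in J}Q_i,\qquad Q[\mathbf T'\cup\mathbf T'']=\frac{Q[\mathbf T']\,Q[\mathbf T'']}{Q[\mathbf T'\cap\mathbf T'']}.\tag{1}$$
*Here $\mathbf B$ is a block of an ordered partition $\mathbf B_1,\dots,\mathbf B_n$ of $\mathbf T$, and $Q_i=\sum_{\mathbf b_{>i}}Q[\mathbf T]\big/\sum_{\mathbf b_{\ge i}}Q[\mathbf T]$. The sets, partitions and index sets $J$ are chosen using only $G$, $\mathbf X$ and $\mathbf Y$.*

## 3. Scores for Canonical Expressions

The estimator is assembled from scores for g-formulas, which JTB call canonical expressions.

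**Definition 1 (CE-1).** Let $\mathbf C_0,\mathbf Z_1,\mathbf C_1,\dots,\mathbf Z_m,\mathbf C_m$ be disjoint subsets of $\mathbf V$, where $m\ge0$ and $\mathbf C_0$ may be empty. Fix values $\mathbf z_1,\dots,\mathbf z_m$ and a value $\mathbf w$ of a set $\mathbf W\subseteq\mathbf C=\bigcup_k\mathbf C_k$. The associated *CE-1* is the following function of a positive distribution $R$:
$$q(R)=\sum_{\mathbf c\setminus\mathbf w}\ \prod_{k=0}^mR(\mathbf c_k\mid\mathbf c_{<k},\mathbf z_{\le k}).$$

Its *regressions* are defined backwards from $\theta^R_m=I_{\mathbf w}(\mathbf W)$ by
$$\theta^R_{k-1}(\mathbf c_{<k})=\sum_{\mathbf c_k}\theta^R_k(\mathbf c_{\le k})\,R(\mathbf c_k\mid\mathbf c_{<k},\mathbf z_{\le k}),\tag{2}$$
so that $q(R)=\mathbb E_R[\theta_0^R]$. The true *nuisances* are the regressions $\theta_k=\theta_k^P$ and the *weights*
$$\omega_k=r_1\cdots r_k,\qquad r_k=\frac{I_{\mathbf z_k}(\mathbf Z_k)}{P(\mathbf Z_k\mid\mathbf C_{<k},\mathbf Z_{<k})},\qquad\omega_0=1.$$

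A *fit* is a collection of functions of the same shape. That is, $\hat\theta_k$ is a function of $\mathbf C_{\le k}$, and $\hat\omega_k$ is $I_{\mathbf z_{\le k}}(\mathbf Z_{\le k})$ times a function of $\mathbf C_{<k}$. The known terms are kept: $\hat\theta_m=\theta_m$ and $\hat\omega_0=1$. As in JTB's Appendix B.3, fits are bounded in absolute value by a constant $M$, which we take to bound the true nuisances too. The *score* of a fit is
$$\hat{\mathcal V}_q=\hat\theta_0+\sum_{k=1}^m\hat\omega_k(\hat\theta_k-\hat\theta_{k-1}).\tag{3}$$
We measure its two errors at stage $k$ by
$$\alpha_k=\|\hat\omega_k-\hat\omega_{k-1}r_k\|_\infty,\qquad\beta_k=\|\hat\theta_{k-1}-\theta_{k-1}\|_\infty.$$

**Lemma 1 (Mean of a CE-1 score).** *There is a constant $K$, depending only on $P$, $M$ and the CE-1, such that for every fit, every $\rho\le\epsilon/2$ and every $R\in\mathcal B_\rho$,*
$$\big|\mathbb E_R[\hat{\mathcal V}_q]-q(R)\big|\le K\sum_{k=1}^m(\alpha_k+\rho)(\beta_k+\rho).$$

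## 4. Scores for Causal Estimands

JTB's algorithm IFP follows the steps (1). When an intermediate quantity can be rewritten as a CE-1, or as a sum of products of two CE-1s, it uses that form. The starting values $P(\mathbf v)$ and $1$ are CE-1s with $m=0$. The result is a finite formula $\Psi$, built from CE-1s by sums, products and quotients, and Proposition 1 gives
$$\Psi(P)=\psi.$$
We expand sums term by term, hold any remaining free variable at a fixed value, and index the resulting CE-1s by $j$. Every subformula is a smooth positive function of a positive distribution $R$, whether or not $R$ is compatible with $G$.

IFP assigns the score (3) to each CE-1. All of its rules for combining scores are instances of the next one, as Appendix A checks.

**Definition 2 (Tangent rule).** Let $q=f(q_1,\dots,q_s)$ be a step of the formula, and let $U=(\hat{\mathcal V}_{q_1},\dots,\hat{\mathcal V}_{q_s})$. Given a *centering distribution* $S$, set
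$$\hat{\mathcal V}_q=f(a)+\nabla f(a)\cdot(U-a),\qquad a=\mathbb E_S[U].\tag{4}$$

Write $\hat{\mathcal V}$ for the resulting score of $\Psi$. Write $\mathcal V$ for the *true score*, obtained from the true nuisances with $S=P$.

**Illustration 1 (A product of two CE-1s).** The effect in JTB's Fig. 1 has the form $\Psi=q_1q_2$, so $\hat{\mathcal V}=a_2U_1+a_1(U_2-a_2)$. With $u=\mathbb E_R[U]$,
$$\mathbb E_R[\hat{\mathcal V}]=u_1u_2-(u_1-a_1)(u_2-a_2).$$
Thus the mean of the combined score is the product of the means, up to a second-order term.

The same holds at every step, so Lemma 1 extends to the whole formula.

**Lemma 2 (Mean of the full score).** *For a fit of all the CE-1s and a number $\rho\ge0$, put*
$$\Delta=\rho^2+\sum_{j,k}(\alpha_{j,k}+\rho)(\beta_{j,k}+\rho).\tag{5}$$
*There are constants $c,K>0$, depending only on $P$, $M$ and the formula, with the following property. If $\Delta\le c$ and $S\in\mathcal B_\rho$, then $\hat{\mathcal V}$ is well defined and*
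$$\big|\mathbb E_R[\hat{\mathcal V}]-\Psi(R)\big|\le K\Delta\qquad\text{for all }R\in\mathcal B_\rho.$$

## 5. DML Estimators

**Definition 3 (DML-IDP).** Divide the sample at random into halves $\mathcal D_0$ and $\mathcal D_1$. Let $\hat{\mathcal V}_p$ be the score with nuisances fitted on $\mathcal D_p$, and set
$$T_N=\frac1N\sum_{p=0}^1\ \sum_{\mathbf V_{(i)}\in\mathcal D_p}\hat{\mathcal V}_{1-p}(\mathbf V_{(i)}).$$
The centering distribution $S_p$ of $\hat{\mathcal V}_p$ may be $P$, or the empirical distribution of either half or of the whole sample. If a denominator vanishes, $T_N$ is defined arbitrarily.

**Theorem 1 (Properties of DML-IDP; JTB, Thm. 2).** *Under Assumptions 1 and 2, the following hold. The hypotheses apply to the fit from each half.*

1. ***Debiasedness.*** *If every nuisance is estimated with error $o_P(N^{-1/4})$, then*
$$\sqrt N\,(T_N-\psi)\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{Var}_P\mathcal V\big).$$

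2. ***Double robustness.*** *$T_N$ is consistent for $\psi$ if, for every $j$ and every $k=1,\dots,m_j$, either the regression $\theta_{j,k-1}$ or the conditional probabilities composing the weight $\omega_{j,k}$ are estimated consistently.*

*In part 2, the condition on the weight can be weakened to $\alpha_{j,k}=o_P(1)$. This holds if only the last factor of $\hat\omega_{j,k}$ is consistent. It also holds if $\hat\omega_{j,k-1}$ and $\hat\omega_{j,k}$ are both consistent, however they were obtained.*

The regression $\theta_{j,k-1}$ is the pair that JTB write as $(\theta_{j,k-1,1},\theta_{j,k,2})$. For a single g-formula, the stagewise form of robustness in part 2 is known (Molina et al., 2017; Luedtke et al., 2017; Rotnitzky et al., 2017).

JTB abbreviate the condition on the weight to convergence of $\hat\omega_{j,k}$. Their Illustration 4 spells this out as convergence of the conditional probabilities, and their Eq. (B.15) uses the errors of individual factors. The abbreviation cannot be taken to refer to the product alone.

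**Proposition 2 (A correct product is not enough).** *Let $\Psi$ be one CE-1 with $m=2$, as in JTB's Fig. 2a and Illustration 1. For $\lambda\ne1$ and $\delta\ne0$, use the fit*
$$\hat\theta_0=\theta_0,\qquad\hat\omega_1=\lambda\omega_1,\qquad\hat\theta_1=\theta_1+\delta,\qquad\hat\omega_2=\omega_2.$$
*At each stage $k$, one of $\hat\theta_{k-1}$ and $\hat\omega_k$ is exactly correct. Nevertheless $T_N\to\psi+(\lambda-1)\delta$ in probability.*

This is the only configuration allowed by the product reading that Theorem 1 omits. Indeed, suppose that reading holds at stage $k$ but neither $\alpha_k$ nor $\beta_k$ is $o_P(1)$. Then $\hat\omega_k$ is consistent, while $\hat\omega_{k-1}$ and $\hat\theta_{k-1}$ are not.

Finally, two facts on which the original proof is built follow from Lemma 2.

**Corollary 1 (Influence function and orthogonality).** *The function $\mathcal V-\psi$ is an influence function of $\Psi$ at $P$, and it is Neyman orthogonal with respect to the nuisances.*

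## 6. Conclusions

Both guarantees for DML-IDP follow from a single bound on the mean of its score (Lemma 2). The bound holds for all fits simultaneously, so Theorem 1 remains true if the nuisances are fitted and evaluated on the same observations. The proof relies on the finite state space implied by Assumptions 1 and 2. It does not cover continuous variables or a growing number of states, which also lie outside JTB's theorem. We have not addressed their separate claim about the running time of IFP.

# Appendix

## A. Details

This appendix checks that Definitions 1–3 describe JTB's estimator. Their formulas serve only as its definition.

**Canonical expressions.** In JTB's Definition 3, merge each run of consecutive fixed buckets into one block $\mathbf Z_k$, and discard fixed buckets that follow the last member of $\mathbf C$. This leaves the expression unchanged and removes exactly the indices skipped in their Eq. (3).

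On the event $\mathbf Z_{\le k}=\mathbf z_{\le k}$, their $\theta_{k,1}$ and $\theta_{k,2}$ equal our $\theta_k$ and $\theta_{k-1}$. Off that event both are multiplied by a zero weight. Hence their Eq. (3) is our (3). They treat $\theta_{k-1,1}$ and $\theta_{k,2}$ as one nuisance, estimated by one regression, and keep the final indicator known (their Appendix C.1). Their estimates are therefore fits in our sense.

**Combination rules.** JTB write $\mu_i$ for $a_i$ and $\phi_i$ for $U_i-a_i$. Expanding (4) gives each rule of IFP.

| $f(a)$ | Score given by (4) | Place in JTB |
|---|---|---|
| $\sum_ia_i$ | $\sum_iU_i$ | every marginalization |
| $\prod_ia_i$ | $U_1\prod_{i>1}a_i+\sum_{i>1}\phi_i\prod_{l\ne i}a_l$ | Eqs. (7), (10), and the two displays after (10) |
| $a_1/a_2$ | $U_1/a_2-a_1\phi_2/a_2^2$ | $\mathcal V_c$ in Lemma 4 |
| $a_1a_2/a_3$ | $U_1a_2/a_3+a_1\phi_2/a_3-a_1a_2\phi_3/a_3^2$ | Eq. (11) |

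**The estimator.** JTB define the centers $\mu_i$ as means under $P$. Definition 3 covers this choice and its empirical versions, and the remark in Appendix B.3 covers others. Their Definition 5 prints the factor $2/N$, which adds the two half-sample means. We use the evidently intended $1/N$. We do not need their bound on $T_N$ or their lower bounds on the nuisance estimates.

## B. Proofs

Constants in $O(\cdot)$ depend only on $P$, $M$ and the formula.

### B.1. Proofs for Sec. 3

**Proof of Lemma 1.** Put $d_k=\hat\theta_k-\theta^R_k$, so that $d_m=0$. The weight $\hat\omega_k$ is a function of $(\mathbf C_{<k},\mathbf Z_{\le k})$ that vanishes unless $\mathbf Z_{\le k}=\mathbf z_{\le k}$. Hence (2) gives $\mathbb E_R[\hat\omega_k(\theta^R_k-\theta^R_{k-1})]=0$. Subtracting these zeros and $q(R)=\mathbb E_R[\theta^R_0]$ from the mean of (3) yields
$$\mathbb E_R[\hat{\mathcal V}_q]-q(R)=\mathbb E_R\Big[d_0+\sum_{k=1}^m\hat\omega_k(d_k-d_{k-1})\Big]=\sum_{k=1}^m\mathbb E_R\big[(\hat\omega_{k-1}-\hat\omega_k)\,d_{k-1}\big].\tag{6}$$

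Replacing $\mathbb E_R$ by $\mathbb E_P$ in the $k$th term changes it by at most $2M\rho\|d_{k-1}\|_\infty$. Next, $\hat\omega_{k-1}d_{k-1}$ is a function of $(\mathbf C_{<k},\mathbf Z_{<k})$, and $\mathbb E_P[r_k\mid\mathbf C_{<k},\mathbf Z_{<k}]=1$. Therefore
$$\big|\mathbb E_P[(\hat\omega_{k-1}-\hat\omega_k)d_{k-1}]\big|=\big|\mathbb E_P[(\hat\omega_{k-1}r_k-\hat\omega_k)d_{k-1}]\big|\le\alpha_k\|d_{k-1}\|_\infty.$$

By (2), the map $R\mapsto\theta^R_{k-1}$ is smooth, and so Lipschitz on $\mathcal B_{\epsilon/2}$. Thus $\|d_{k-1}\|_\infty\le\beta_k+O(\rho)$, and the $k$th term of (6) has absolute value at most $(\alpha_k+2M\rho)(\beta_k+O(\rho))$. ∎

### B.2. Proofs for Sec. 4

**Proof of Lemma 2.** Note that $\rho\le\sqrt\Delta$. We show by induction that, for small enough $\Delta$, each subformula $q$ has a well-defined score with
$$\mathbb E_R[\hat{\mathcal V}_q]=q(R)+O(\Delta)\qquad\text{for all }R\in\mathcal B_\rho.$$
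For a CE-1, this is Lemma 1.

Let $q=f(\mathbf q)$ with $\mathbf q=(q_1,\dots,q_s)$, and put $u=\mathbb E_R[U]$. The induction hypothesis at $R$ and at $S$ gives
$$u=\mathbf q(R)+O(\Delta),\qquad a=\mathbf q(S)+O(\Delta).$$
Since $\mathbf q$ is Lipschitz, the points $u$, $a$ and $\mathbf q(R)$ are within $O(\sqrt\Delta)$ of the positive vector $\mathbf q(P)$. For small $\Delta$ they lie in a fixed closed ball inside the open positive orthant, where $f$ is smooth. So (4) is well defined, and Taylor's theorem gives
$$\mathbb E_R[\hat{\mathcal V}_q]=f(a)+\nabla f(a)\cdot(u-a)=f(u)+O(|u-a|^2)=q(R)+O(\Delta).$$
There are finitely many subformulas, so one pair $c,K$ serves for all of them. ∎

### B.3. Proofs for Sec. 5

**Proof of Theorem 1.** The true nuisances have $\alpha_{j,k}=\beta_{j,k}=0$. Lemma 2 with $\rho=0$ therefore gives $\mathbb E_P[\mathcal V]=\psi$.

Let $R_p$ be the empirical distribution of $\mathcal D_p$, and let $\rho$ be the largest distance from $P$ among $R_0,R_1,S_0,S_1$. Each of the finitely many cell frequencies is unbiased with variance $O(1/N)$, so $\rho=O_P(N^{-1/2})$. Let $\Delta$ be the larger of the values of (5) for the two fits.

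When $\Delta\le c$, Lemma 2 shows that both $\mathbb E_{R_p}[\hat{\mathcal V}_{1-p}]$ and $\mathbb E_{R_p}[\mathcal V]$ are within $K\Delta$ of $\Psi(R_p)$. Averaging over $p$ with weights $|\mathcal D_p|/N$ gives
$$\Big|T_N-\frac1N\sum_{i=1}^N\mathcal V(\mathbf V_{(i)})\Big|\le2K\Delta.\tag{7}$$
The summands are independent, identically distributed and bounded, with mean $\psi$.

It remains to bound $\Delta$. We suppress $j$. Since $\omega_k=\omega_{k-1}r_k$ and $0\le r_k\le1/\epsilon$,
$$\alpha_k\le\|\hat\omega_k-\omega_k\|_\infty+\epsilon^{-1}\|\hat\omega_{k-1}-\omega_{k-1}\|_\infty.\tag{8}$$
If the weights are fitted as products $\hat\omega_k=\hat r_1\cdots\hat r_k$, then also
$$\alpha_k\le M\|\hat r_k-r_k\|_\infty.\tag{9}$$

*Part 1.* By hypothesis and (8), all $\alpha_k$ and $\beta_k$ are $o_P(N^{-1/4})$. Hence $\Delta=o_P(N^{-1/2})$, and the claim follows from (7) and the central limit theorem.

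*Part 2.* By (8) or (9), each stated condition on the weight gives $\alpha_k=o_P(1)$. So at every stage one of $\alpha_k,\beta_k$ is $o_P(1)$, and the other is bounded. Hence $\Delta=o_P(1)$, and the claim follows from (7) and the law of large numbers. ∎

**Remark (Other centers).** The proof of Lemma 2 uses the center only through $|a-\mathbf q(P)|=O(\sqrt\Delta)$. The centers may therefore also be the true values $\mathbf q(P)$, or separate estimates with error at most $\gamma$, provided $\gamma^2$ is added to (5). Theorem 1 then holds with $\gamma=o_P(N^{-1/4})$ in part 1 and $\gamma=o_P(1)$ in part 2.

**Proof of Proposition 2.** The fit is not random, so $T_N\to\mathbb E_P[\hat{\mathcal V}]$. In (6) with $R=P$ we have $d_0=0$ and $d_1=\delta$. Since $\mathbb E_P[\omega_k]=1$, the bias is
$$\delta\,\mathbb E_P[\lambda\omega_1-\omega_2]=(\lambda-1)\delta.$$
For $\lambda$ near $1$ these weights come from valid probability models: divide the conditional probability of $\mathbf z_1$ by $\lambda$, multiply that of $\mathbf z_2$ by $\lambda$, and rescale the probabilities of the other values. ∎

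**Proof of Corollary 1.** Let $P_t=(1+tg)P$ with $\mathbb E_P[g]=0$. Lemma 2, applied to the true score with $R=P_t$ and $\rho=|t|\,\mathbb E_P|g|$, gives
$$\Psi(P_t)=\mathbb E_{P_t}[\mathcal V]+o(t)=\psi+t\,\mathbb E_P[(\mathcal V-\psi)g]+o(t).$$
This is the defining property of an influence function.

For orthogonality, take $\rho=0$ and move the true nuisances a fraction $t$ of the way towards any fit. All $\alpha_{j,k}$ and $\beta_{j,k}$ are then $O(t)$, so Lemma 2 gives $\mathbb E_P[\hat{\mathcal V}]=\psi+O(t^2)$. The derivative at $t=0$ vanishes. ∎
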